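# The Price of Rigorous Marginal Bounds in Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods give heuristic estimates of marginal probabilities and, as Ravikumar and Lafferty showed, rigorous bounds on them. We determine how accurate each can be in polynomial time, for Ising models whose interaction matrix has its spectrum in an interval of length $\beta$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best worst-case average error of an estimate is exactly half the Curie–Weiss magnetization $m_\beta$, which tends to zero as $\beta\downarrow1$. Rigorous intervals can be made arbitrarily narrow for $\beta\le1$, but for every $\beta>1$ no efficient method can guarantee an average width bounded away from that of $[0,1]$. A Chernoff bound nevertheless survives at every temperature. Events far from an efficiently computable center are exponentially unlikely, and we find the optimal exponent.

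## 1 Introduction

Marginal probabilities in undirected graphical models are usually approximated by the dual parameters of a variational problem. Ravikumar and Lafferty (2004) observed that these parameters had no known quantitative relation to the true marginals. They obtained rigorous bounds on event probabilities by combining generalized Chernoff bounds with bounds on log partition functions. On small Ising models, the $L_1$ errors of their bounds were comparable to those of the heuristic estimates, though generally larger.

Later work has produced other bounds on log partition functions (Li & Risteski, 2016; Beyler & Bach, 2024) and direct bounds on marginals (Ihler, 2007; Mooij & Kappen, 2008). With unrestricted interactions, even rough estimates are NP-hard (Dagum & Luby, 1993). For Ising models, a sharp boundary is known in terms of the length $\beta$ of the spectrum of the interaction matrix. Sampling is efficient for $\beta<1$ (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022). For $\beta>1$, Galanis et al. (2024) proved that approximate counting and sampling are NP-hard, as conjectured by Kunisky (2024). These results do not determine how much can be learned about the marginals beyond the boundary.

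In this paper we answer that question for both kinds of output. Let $\mathrm{Est}(\beta)$ be the smallest average $L_1$ error that an efficient algorithm can guarantee for the single node marginals. Let $\mathrm{Cert}(\beta)$ be the smallest average width it can guarantee for intervals containing them. We prove that, unless $\mathrm{NP}=\mathrm{RP}$,

$$
\mathrm{Est}(\beta)=\frac{m_\beta}{2},\qquad 
\mathrm{Cert}(\beta)=\begin{cases}0&\beta\le1,\\ 1&\beta>1,\end{cases}\tag{1}
$$

where $m_\beta$ is the largest solution of $m=\tanh(\beta m)$. At $\beta=1.01$, for example, marginals can always be estimated with average error $0.086$. Yet every efficient bounding method, whatever relaxations it uses, has inputs on which almost all its intervals are almost $[0,1]$.

The estimates come with rigorous guarantees of another shape. They lie within a known Euclidean distance of the true mean vector, and they yield a Chernoff bound with the optimal exponent. No lower bound on a log partition function is needed. To our knowledge, both this Chernoff bound and the two values in (1) for $\beta>1$ are new.

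Section 2 fixes notation. Section 3 constructs the estimates and proves the Chernoff bound. Section 4 shows how to compute them, by sampling in general and by convex optimization for models of mean field type. Section 5 proves the lower bounds in (1).

## 2 Background and Basic Definitions

### 2.1 Ising models and Chernoff bounds

For a symmetric matrix $J$ and a field $h\in\mathbb R^n$, let $X\in\{-1,1\}^n$ have distribution

$$
p(x)=\exp\left(\tfrac12x^\top Jx+\langle h,x\rangle-\Phi(h)\right).
$$

Its mean is $\mu(h)=\nabla\Phi(h)$, and its marginals are $p_i=p(X_i=1)=(1+\mu_i)/2$. The *spectral width* of the model is $\lambda_{\max}(J)-\lambda_{\min}(J)$. The diagonal of $J$ does not affect $p$, so a model of spectral width at most $\beta$ can be written with $0\preceq J\preceq\beta\,\mathrm{Id}$. Unmarked norms are Euclidean or operator norms.

With $S_C(\lambda)=\sup_{x\in C}\langle\lambda,x\rangle$, inequality (20) of Ravikumar and Lafferty reads

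$$
\log p(X\in C)\le\inf_\lambda\ S_C(-\lambda)+\Phi(h+\lambda)-\Phi(h).\tag{2}
$$

### 2.2 The Curie–Weiss model

A spin with mean $u$ has entropy $\log2-I(u)$, where $I(u)=\int_0^u\operatorname{artanh}w\,dw$. Put

$$
\psi_\beta(u)=\tfrac\beta2u^2-I(u),\qquad b(v)=-\psi_\beta'(v)=\operatorname{artanh}v-\beta v .
$$

The function $b$ is strictly convex on $[0,1)$, vanishes at $0$, and has largest zero $m_\beta$. Hence $b$ and $b'$ are positive on $(m_\beta,1)$. The number $m_\beta$ is continuous in $\beta$, and is positive exactly when $\beta>1$. In that case $\pm m_\beta$ are the only maximizers of $\psi_\beta$, and $\psi_\beta''(m_\beta)<0$. For $m_\beta<t<1$ define

$$
R_\beta(t)=\int_{m_\beta}^tb(v)\,dv=\psi_\beta(m_\beta)-\psi_\beta(t).
$$

### 2.3 Estimates and rigorous bounds

An *efficient* algorithm receives a model with rational parameters and a number $\rho>0$. It runs in time polynomial in the input length and $1/\rho$, and meets its specification with probability at least $1-\rho$. Deterministic polynomial time algorithms are a special case.

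We define $\mathrm{Est}(\beta)$ as the infimum of those $e$ for which an efficient algorithm, on every model of spectral width at most $\beta$, outputs numbers $\hat p_i$ with

$$\frac1n\sum_i|\hat p_i-p_i|\le e .$$

Likewise, $\mathrm{Cert}(\beta)$ is the infimum of those $w$ for which such an algorithm outputs bounds with

$$p_i^-\le p_i\le p_i^+\ \text{ for all } i,\qquad \frac1n\sum_i(p_i^+-p_i^-)\le w .$$

The average width is the sum of the $L_1$ errors of the lower and upper bounds, the quantities reported in Table 1 of Ravikumar and Lafferty.

## 3 Chernoff Bounds at Every Temperature

The second derivative $I''(u)=1/(1-u^2)$ is the inverse variance of a spin. We modify the entropy by capping this variance. For $v\in(m_\beta,1)$, set $s=1-v^2$ and $\delta=v/s-\operatorname{artanh}v$, and define

$$
g_v(u)=\begin{cases}u/s&|u|\le v,\\ \operatorname{artanh}u+\delta\operatorname{sign}u& v<|u|<1.\end{cases}
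$$

This is a continuously differentiable bijection from $(-1,1)$ to $\mathbb R$. Since $u/s-\operatorname{artanh}u$ increases from $0$ to $\delta$ on $[0,v]$, we have

$$
g_v'\ge 1/s,\qquad |g_v-\operatorname{artanh}|\le\delta,\qquad b(v)+\delta=v\,(1/s-\beta)=v\,b'(v).\tag{3}
$$

Note that $\beta s<1$, because $b'(v)>0$. The inverse $f_v=g_v^{-1}$ is increasing and $s$-Lipschitz. Writing $\tanh y=f_v(g_v(\tanh y))$ gives

$$
|\tanh y-f_v(y')|\le s\,(|y-y'|+\delta).\tag{4}
$$

Let $0\preceq J\preceq\beta\,\mathrm{Id}$ and $A=J^{1/2}$, and let $F_v$ be an antiderivative of $f_v$. Applying scalar functions coordinatewise, define a probability density on $\mathbb R^n$ and a vector by

$$
\pi_v(\xi)\propto\exp\Big(-\tfrac12\|\xi\|^2+\sum_iF_v\big((A\xi+h)_i\big)\Big),\qquad \tau_v=E_{\pi_v}f_v(A\xi+h).
$$

**Proposition 1.** *If $\|\lambda\|\le b(v)\sqrt n$, then $\|\mu(h+\lambda)-\tau_v\|\le v\sqrt n$.*

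The proof starts from a Gaussian representation of the model, as in Bauerschmidt and Bodineau (2019). It then couples two Langevin diffusions synchronously, a standard way to treat Lipschitz perturbations of log-concave measures (see Khudiakova et al., 2024). The choice of $g_v$ is what makes the constant sharp.

*Proof.* Let $h'=h+\lambda$. For standard Gaussian $\xi$ we have $e^{x^\top Jx/2}=Ee^{\langle A\xi,x\rangle}$. Summing over $x$ and differentiating in $h'$ gives $\mu(h')=E_\pi\tanh(A\xi+h')$, where

$$
\pi(\xi)\propto\exp\Big(-\tfrac12\|\xi\|^2+\sum_i\log\cosh(A\xi+h')_i\Big).
$$

Start two diffusions at the origin, driven by the same Brownian motion $\mathcal B$:

$$
d\xi_t=\big(-\xi_t+A\tanh(A\xi_t+h')\big)dt+\sqrt2\,d\mathcal B_t,
$$
$$
d\tilde\xi_t=\big(-\tilde\xi_t+Af_v(A\tilde\xi_t+h)\big)dt+\sqrt2\,d\mathcal B_t .
$$

Their drifts are $\nabla\log\pi$ and $\nabla\log\pi_v$. A Langevin diffusion with continuously differentiable drift of at most linear growth converges in total variation to its target (Roberts & Tweedie, 1996, Theorem 2.1). Thus

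$$e_t=\tanh(A\xi_t+h')-f_v(A\tilde\xi_t+h)$$

satisfies $Ee_t\to\mu(h')-\tau_v$.

Fix a sample path, and let $e^*=\sup_t\|e_t\|$, which is at most $2\sqrt n$. The noise cancels in the difference of the two equations, so

$$\xi_t-\tilde\xi_t=\int_0^t\exp(r-t)\,Ae_r\,dr .$$

Hence $\|A(\xi_t-\tilde\xi_t)\|\le\beta e^*$. By (4) and (3),

$$
e^*\le s\big(\beta e^*+(b(v)+\delta)\sqrt n\big)=\beta s\,e^*+(1-\beta s)\,v\sqrt n .
$$

Therefore $e^*\le v\sqrt n$ almost surely, and the claim follows. □

Averaging these vectors gives a center for the Chernoff bound. For $m_\beta<t<1$, put

$$
\bar\tau_t=\frac1{b(t)}\int_{m_\beta}^t\tau_v\,b'(v)\,dv .\tag{5}
$$

**Proposition 2.** *In any model of spectral width at most $\beta$, let $C$ be an event whose convex hull is at distance at least $t\sqrt n$ from $\bar\tau_t$. Then*

$$p(X\in C)\le e^{-nR_\beta(t)} .$$

*Proof.* There is a unit vector $a$ with $\langle a,x-\bar\tau_t\rangle\ge t\sqrt n$ for all $x\in C$. For $\lambda=b(t)\sqrt n\,a$ this gives

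$$S_C(-\lambda)\le-\langle\lambda,\bar\tau_t\rangle-nt\,b(t).$$

By Proposition 1 and integration by parts,

$$
\begin{aligned}
\Phi(h+\lambda)-\Phi(h)&=\sqrt n\int_{m_\beta}^t\big\langle a,\mu(h+b(v)\sqrt n\,a)\big\rangle\,b'(v)\,dv\\
&\le\langle\lambda,\bar\tau_t\rangle+n\int_{m_\beta}^tv\,b'(v)\,dv\\
&=\langle\lambda,\bar\tau_t\rangle+nt\,b(t)-nR_\beta(t).
\end{aligned}
$$

Now apply (2). □

### 3.1 Example: fair coins and the Curie–Weiss model

When $\beta=0$ and $h=0$, the center is the origin and $R_0=I$. Proposition 2 is then the classical Chernoff bound for fair coins, in its relative entropy form.

For general $\beta$, take $J=\frac\beta n\mathbf 1\mathbf 1^\top$ and $h=0$. By Stirling's formula, $\bar X=\frac1n\sum_i X_i$ takes each possible value $u$ with probability proportional to $\exp(n\psi_\beta(u)+O(\log n))$. So the events $\{\bar X\ge t\}$ and $\{\bar X\le-t\}$ both have probability $e^{-nR_\beta(t)+o(n)}$. Every point of $\mathbb R^n$ is at distance at least $t\sqrt n$ from the convex hull of one of them. Thus no choice of center improves the exponent in Proposition 2, for any $\beta$ and $t$.

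## 4 Computing the Bounds

### 4.1 Log-concave sampling

We use the following result of Dalalyan (2017). If $V$ is $\sigma$-strongly convex on $\mathbb R^n$ with $1$-Lipschitz gradient, then the density proportional to $e^{-V}$ can be sampled within total variation $\varepsilon$ in $\mathrm{poly}(n,1/\sigma,1/\varepsilon)$ gradient steps, starting near its mode. We suppress the routine rounding of real arithmetic.

**Proposition 3.** *For every $\beta\geq 0$ we have $\mathrm{Est}(\beta)\le m_\beta/2$, and for $\beta\le1$ we have $\mathrm{Cert}(\beta)=0$. For fixed $\beta$, $t$ and $\varepsilon$, the center $\bar\tau_t$ can be computed efficiently to within $\varepsilon\sqrt n$.*

*Proof.* The Hessian of $-\log\pi_v$ is $\mathrm{Id}-A\operatorname{diag}(f_v')A$. It lies between $\sigma\,\mathrm{Id}$ and $\mathrm{Id}$, where $\sigma=1-\beta(1-v^2)>0$. The mode has norm at most $\sqrt{\beta n}$ and is found by gradient descent. Since $|f_v|\le1$, averaging samples computes $\tau_v$ to Euclidean error $\varepsilon$, in time polynomial in the input length, $1/\sigma$, $1/\varepsilon$ and $1/\rho$.

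By Proposition 1 with $\lambda=0$ and the Cauchy–Schwarz inequality, the estimates $(1+\tau_{v,i})/2$ have average error at most $v/2$. Any constant $v>m_\beta$ may be used, which proves the first claim.

If $\beta\le1$, take $v=\varepsilon/\sqrt n$. Then $\sigma\ge\varepsilon^2/n$ and $\|\mu(h)-\tau_v\|\le\varepsilon$, so every marginal is located to within $\varepsilon$.

Finally, $\bar\tau_t$ is the mean of $\tau_v$ when $b(v)$ is uniform on $(0,b(t))$. The range $b(v)<\varepsilon b(t)/2$ contributes a vector of norm at most $\varepsilon\sqrt n/2$. On the remaining range $\sigma$ is bounded below by a positive constant, and we sample $v$ along with $\xi$. □

### 4.2 Dual parameters of a convex program

For models of mean field type, sampling can be replaced by convex optimization. Suppose now that $J$ has zero diagonal and $J\preceq\beta\,\mathrm{Id}$. With $G_v$ an antiderivative of $g_v$, let

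$$
\hat\tau_v=\arg\max_{u\in[-1,1]^n}\ \tfrac12u^\top Ju+\langle h,u\rangle-\sum_iG_v(u_i).\tag{6}
$$

By (3), the objective is strongly concave with modulus $b'(v)$. The stability of such surrogates was studied by Wainwright (2006). Here we bound the distance from their dual parameters to the true means.

**Proposition 4.** *Let $\Gamma=\sqrt{1+\|J\|}\,\|J\|_F$. If $\|\lambda\|\le b(v)\sqrt n$, then*

$$\|\mu(h+\lambda)-\hat\tau_v\|\le v\sqrt n+\Gamma/b'(v).$$

*If $\hat\tau_v$ replaces $\tau_v$ in (5), the conclusion of Proposition 2 holds with the bound $\exp(-nR_\beta(t)+\Gamma\sqrt n)$.*

*Proof.* Let $X$ follow the model with field $h+\lambda$, and put $M=\tanh(JX+h+\lambda)$ and $Y=X-M$. Then $M_i=E[X_i\mid X_{-i}]$, so $EM=\mu(h+\lambda)$.

The maximizer in (6) is interior, so $g_v(\hat\tau_v)=J\hat\tau_v+h$. By (3),

$$
g_v(M)-g_v(\hat\tau_v)-J(M-\hat\tau_v)=JY+\lambda+r,\qquad\|r\|\le\delta\sqrt n .
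$$

Taking the inner product with $M-\hat\tau_v$ and using (3) again, we obtain

$$b'(v)\,\|M-\hat\tau_v\|\le\|JY\|+v\,b'(v)\sqrt n .$$

We bound $JY$ by a second moment calculation of the kind used by Basak and Mukherjee (2017). For $j\ne i$, given $X_{-i}$, the variable $Y_j$ is an affine function of $X_i$ with slope at most $|J_{ij}|$ in absolute value. Hence $|EY_iY_j|\le|J_{ij}|$. Also $EY_i^2\le1$, so

$$
E\|JY\|^2\le\operatorname{tr}J^2+\sum_{i\ne j}|(J^2)_{ij}||J_{ij}|\le\|J\|_F^2+\|J^2\|_F\|J\|_F\le\Gamma^2 .
$$

Taking expectations proves the first claim. In the proof of Proposition 2, the extra term $\Gamma/b'(v)$ contributes $(t-m_\beta)\Gamma\sqrt n$, which proves the second. □

Thus when $\|J\|=O(1)$ and $\|J\|_F^2=o(n)$, a deterministic convex program achieves average error arbitrarily close to $m_\beta/2$.

## 5 Limits of Efficient Bounds

**Proposition 5.** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. For every $\beta>1$,*

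$$\mathrm{Cert}(\beta)=1\qquad\text{and}\qquad\mathrm{Est}(\beta)\ge m_\beta/2 .$$

*Both statements remain true for models with zero diagonal and $\|J\|_F^2\le n^{\varepsilon}$, for any fixed $\varepsilon>0$. For deterministic algorithms it suffices to assume $\mathrm P\ne\mathrm{NP}$.*

The proof rests on two lemmas. The first builds a system in which almost any node can be almost fully polarized, in either direction. The second lets a satisfiability problem decide which of these possibilities occurs.

Fix a rational $\alpha\in(1,\beta)$, and write $m=m_\alpha$ and $\psi=\psi_\alpha$. By Section 2.2 there is a rational $c>0$ with

$$\psi(u)\le\psi(m)-c\,(|u|-m)^2\qquad(|u|\le1).\tag{7}$$

Fix a rational $\gamma>0$ such that

$$\alpha+3\gamma<\beta,\qquad\gamma\big(1+(2c)^{-1/2}\big)<m/\pi .\tag{8}$$

Call a rational symmetric $d\times d$ matrix $B$ *admissible* if its spectrum lies in $[-\gamma,\alpha+\gamma]$. Its *phases* are the global maximizers on $[-1,1]^d$ of

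$$\Psi_B(u)=\tfrac12u^\top Bu-\sum_rI(u_r).$$

The negative of a phase is a phase.

**Lemma 1.** *For every $\varepsilon>0$ there are an admissible $B$ and a set $S$ of at least $(1-\varepsilon)d$ coordinates such that, for each $r\in S$, some phase has $u_r\ge1-\varepsilon$.*

The construction is a dictatorship test in the spirit of Friedgut et al. (2002).

*Proof.* Let $k\ge1/\varepsilon$ and $L$ be powers of $4$, and put $D=2^L$ and $g=kD/L$. There are $D$ *drivers* $u_\omega$, indexed by $\omega\in\{-1,1\}^L$. There are also $kD$ *readouts* $u_{l,i}$, with $l\le L$ and $i\le g$, and these form the set $S$. Let $E_\omega$ denote the uniform average, and set

$$\hat u_l=E_\omega[u_\omega\omega_l],\qquad\ell(\omega)=\sum_l\hat u_l\omega_l .$$

Define $B$ by

$$
\tfrac12u^\top Bu=\frac{\alpha D}2\sum_l\hat u_l^2+\gamma\sqrt{L/k}\,\sum_{l,i}\hat u_l\,u_{l,i}.
$$

The linear forms $\sqrt D\,\hat u_l$ and $g^{-1/2}\sum_iu_{l,i}$ are orthonormal. In these coordinates $B$ consists of $L$ blocks $\left(\begin{smallmatrix}\alpha&\gamma\\\gamma&0\end{smallmatrix}\right)$, and it vanishes on their orthogonal complement. So $B$ is admissible.

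For fixed drivers, the optimal readouts are

$$u_{l,i}=\tanh\big(\gamma\sqrt{L/k}\;\hat u_l\big).\tag{9}$$

Their contribution to $\Psi_B$ is $g\sum_l\log\cosh(\gamma\sqrt{L/k}\,\hat u_l)$. This lies between $0$ and $\gamma^2D/2$, since $\log\cosh y\le y^2/2$ and $\sum_l\hat u_l^2\le1$. The remaining terms of $\Psi_B$ equal

$$D\,E_\omega\Big[\psi(u_\omega)-\tfrac\alpha2\big(u_\omega-\ell(\omega)\big)^2\Big].$$

This is $D\psi(m)$ at $u_\omega=m\omega_1$. By (7), every phase therefore satisfies

$$c\,E_\omega(|u_\omega|-m)^2+\tfrac\alpha2E_\omega\big(u_\omega-\ell(\omega)\big)^2\le\gamma^2/2 .$$

With (8), this gives $E_\omega\big||\ell(\omega)|-m\big|<m/\pi$. Consequently

$$
\prod_l\cos(\pi\hat u_l/m)=E_\omega\cos\big(\pi\ell(\omega)/m\big)\le-1+\frac\pi mE_\omega\big||\ell(\omega)|-m\big|<0 .
$$

Some factor is negative, so $|\hat u_l|>m/2$ for some $l$. Choose $L$ so large that $\tanh(\gamma m\sqrt{L/k}/2)\ge1-\varepsilon$. By (9), the readouts of group $l$ have absolute value at least $1-\varepsilon$. Finally, $\Psi_B$ is invariant under negation and under permutations of $\{1,\dots,L\}$, so every group attains both signs in some phase. □

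**Lemma 2.** *Fix $\varepsilon>0$, an admissible $B$, and rational vectors $a_1,\dots,a_K\in\mathbb R^d$ with $\|a_k\|_1\le1$. Let $V_k$ be the maximum of $\langle a_k,u\rangle$ over phases $u$. Given Boolean formulas $\varphi_1,\dots,\varphi_K$, one can construct in deterministic polynomial time a model with the following properties.*

1. *It has spectral width at most $\beta$, zero diagonal, and $\|J\|_F^2\le n^\varepsilon$.*
2. *At least $(1-\varepsilon)n$ spins lie in $d$ blocks of equal size, and the spins of block $r$ have a common mean $\bar\mu_r$.*
3. *If $\varphi_j$ is the first satisfiable formula in the list, then $\langle a_j,\bar\mu\rangle\ge V_j-\varepsilon$.*

Bits are stored in weakly coupled ferromagnetic cliques, as in Galanis et al. (2024).

*Proof.* Since exact cover is NP-complete (Karp, 1972), we can compute 0–1 matrices $U_k$ such that $\varphi_k$ is satisfiable exactly when $U_kw_k=\mathbf1$ has a 0–1 solution. Let $\zeta=(y,w_1,\dots,w_K)$, where $y$ has $K$ coordinates, and let $N$ be the length of $\zeta$. Put

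$$
Q(\zeta)=(K+1)\Big[\Big(\sum_ky_k-1\Big)^2+\sum_k\|U_kw_k-y_k\mathbf1\|^2\Big]+\sum_kk\,y_k .
$$

Substituting $\zeta=(\mathbf 1+z/m)/2$, define the quadratic polynomial

$$q(u,z)=\sum_ky_k\langle a_k,u\rangle-(K+1)\,Q(\zeta).$$

Let $\Lambda$ be an integer of polynomial magnitude bounding both $\|\nabla^2q\|$ and the Lipschitz constant of $q$ on $[-1,1]^{d+N}$. Set

$$\eta=\min\{\gamma/(2\Lambda),\ c\varepsilon/\Lambda^2\},\qquad\kappa=\lceil N/\varepsilon\rceil .$$

Take $d$ blocks of $\kappa T$ spins and $N$ further blocks of $T$ spins, with $T$ chosen below. Write $u$ and $z$ for the two vectors of block averages. Give the configuration $x$ the weight $e^{\mathcal H(x)}$, where

$$\mathcal H(x)=T\Big[\tfrac\kappa2u^\top Bu+\tfrac\alpha2\|z\|^2+\eta\,q(u,z)\Big].$$

The first two terms have an interaction matrix with spectrum in $[-\gamma,\alpha+\gamma]$. The third adds a matrix of norm at most $\eta\Lambda\le\gamma/2$. Thus $J$ has spectral width at most $\alpha+3\gamma<\beta$, norm at most $\beta$, and rank at most $d+N$. Property 2 follows from the choice of $\kappa$ and from symmetry within blocks.

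Now suppose $\varphi_j$ is the first satisfiable formula. On 0–1 vectors, $Q$ is integer valued and has minimum $j$, attained only when $y$ is the $j$th unit vector. Since $|\langle a_k,u\rangle|\le1$, it follows that for every $u\in[-1,1]^d$,

$$\max_{z\in\{\pm m\}^N}q(u,z)=\langle a_j,u\rangle-(K+1)j .\tag{10}$$

Let

$$W(u,z)=\kappa\Psi_B(u)+\sum_i\psi(z_i)+\eta\,q(u,z),$$

and put $W_0=\kappa\max\Psi_B+N\psi(m)-\eta(K+1)j$. By (10), $\max W\ge W_0+\eta V_j$. If $z$ is at distance $\Delta$ from $\{\pm m\}^N$, then (7) and (10) give

$$
W(u,z)\le W_0+\eta\langle a_j,u\rangle+\eta\Lambda\Delta-c\Delta^2\le W_0+\eta\langle a_j,u\rangle+\eta\varepsilon/4 .
$$

Taking expectations under the model yields

$$\eta\big(V_j-\langle a_j,\bar\mu\rangle-\varepsilon/4\big)\le\max W-EW .\tag{11}$$

To bound the right side, let $Z=2^{-n}\sum_xe^{\mathcal H(x)}$. The naive mean field bound, together with $\sum_i|J_{ii}|\le\|J\|\operatorname{rank}J$, gives

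$$\log Z\ge T\max W-\beta(d+N).$$

The block averages take at most $(n+1)^{d+N}$ values. A block of $n'$ spins has at most $2^{n'}e^{-n'I(u)}$ configurations with average $u$. With $H$ denoting entropy, this gives

$$\log Z=E\mathcal H(X)+H(X)-n\log2\le T\,EW+(d+N)\log(n+1).$$

Hence $\max W-EW\le(d+N)(\beta+\log(n+1))/T$. As $n=(\kappa d+N)T$, a polynomially large $T$ makes this at most $\eta\varepsilon/4$. Then (11) gives $\langle a_j,\bar\mu\rangle\ge V_j-\varepsilon/2$.

Finally, delete the diagonal of $J$, whose entries are at most $\beta/T$ in absolute value. Round the remaining parameters to within $n^{-3}$, identically within blocks. This changes eigenvalues and log probabilities by $O(1/T)$, and leaves $\|J\|_F^2\le\beta^2(d+N)+o(1)$. All three properties therefore hold for a sufficiently large polynomial $T$. □

*Proof of Proposition 5.* Trivially $\mathrm{Cert}(\beta)\le1$. Suppose an efficient algorithm guarantees average width $w<1$, and choose a small $\varepsilon>0$ with $(1-2\varepsilon)^2>w$. Take $B$ and $S$ from Lemma 1. Let $a_1,\dots,a_K$ list the signed unit vectors $\pm\mathbf e_r$, $r\in S$. The number $K$ is a constant.

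Given any $K$ formulas, run the algorithm on the model of Lemma 2. At least $(1-2\varepsilon)n$ spins lie in blocks indexed by $S$. So some spin $i$, in a block $r\in S$, has $p_i^+-p_i^-<1-2\varepsilon$. It satisfies $p_i^+<1-\varepsilon$ or $p_i^->\varepsilon$.

If the first satisfiable formula is the one attached to $+\mathbf e_r$, the two lemmas give $\bar\mu_r\ge1-2\varepsilon$, that is, $p_i\ge1-\varepsilon$. If it is the one attached to $-\mathbf e_r$, they give $p_i\le\varepsilon$. The interval therefore identifies a formula that is *not* the first satisfiable one. Deleting it does not change whether the list contains a satisfiable formula.

This suffices to decide satisfiability, by a pruning argument from the theory of approximable sets (Beigel et al., 1995; Ogihara, 1995). Start with a list containing only the input formula. For each variable in turn, replace every formula by its two restrictions. Then, while the list has at least $K$ members, delete one of the first $K$ as above. Accept if a true constant formula remains at the end.

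The procedure makes at most $K$ calls per variable and never accepts an unsatisfiable formula. With $\rho$ inverse polynomial, it accepts a satisfiable one with probability at least $1/2$. Thus $\mathrm{NP}=\mathrm{RP}$, and $\mathrm P=\mathrm{NP}$ if the algorithm is deterministic.

For estimates, apply Lemma 2 with $B=(\alpha)$, $a_1=1$, $a_2=-1$, and a tautology $\varphi_2$. Then $V_1=V_2=m_\alpha$. The quantity $\frac1n\sum_ip_i-\frac12$ is at least $(m_\alpha-3\varepsilon)/2$ if $\varphi_1$ is satisfiable, and at most $-(m_\alpha-3\varepsilon)/2$ otherwise. An average error below $(m_\alpha-3\varepsilon)/2$ would decide satisfiability. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$, or $\mathrm P=\mathrm{NP}$ in the deterministic case. Let $\varepsilon\to0$ and $\alpha\uparrow\beta$. □

Propositions 3 and 5 together prove (1). They also show that the dual parameters of (6) have the optimal worst-case error among efficient methods for models of mean field type.

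The obstruction extends to intervals for $p(X_i=1,X_j=1)$, with width averaged over all pairs. Take a direct sum of $\lceil1/\varepsilon\rceil$ copies of $B$, and use the vectors $\pm(\mathbf e_r+\mathbf e_{r'})/2$ for readouts $r,r'$ in different copies. These cover all but an $O(\varepsilon)$ fraction of the pairs of spins. The two signs force the pair probability to be at least $1-2\varepsilon$ and at most $\varepsilon$, respectively, so the same deletion argument applies.

## 6 Conclusion

We have determined the best worst-case accuracy of efficient estimates and efficient rigorous bounds for Ising marginals, at every spectral width. Up to width one, both are arbitrarily accurate. Beyond it, the error of the estimates grows continuously as $m_\beta/2$, while node-by-node bounds at once become uninformative. The reason is visible in Lemma 1: few nodes are strongly polarized in any one phase, but no efficient algorithm can always exclude even one of the candidates. A Euclidean ball around the estimates avoids this difficulty and supports a Chernoff bound with the optimal exponent.

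The hard instances have unbounded degree, and the corresponding question for grids is not addressed here. The general algorithm is randomized, and we leave open whether it can be made deterministic outside the mean field regime.

## References

Basak, A., & Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probability Theory and Related Fields*, 168.

Bauerschmidt, R., & Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276.

Beigel, R., Kummer, M., & Stephan, F. (1995). Approximable sets. *Information and Computation*, 120.

Beyler, E., & Bach, F. (2024). Variational inference on the Boolean hypercube with the quantum entropy. arXiv:2411.03759.

Dagum, P., & Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60.

Dalalyan, A. S. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society B*, 79.

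Eldan, R., Koehler, F., & Zeitouni, O. (2022). A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182.

Friedgut, E., Kalai, G., & Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29.

Galanis, A., Kalavasis, A., & Kandiros, A. V. (2024). On sampling from Ising models with spectral constraints. *APPROX/RANDOM*.

Ihler, A. (2007). Accuracy bounds for belief propagation. *UAI*.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Khudiakova, K. A., Maas, J., & Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv preprint.

Kunisky, D. (2024). Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. *SODA*.

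Li, Y., & Risteski, A. (2016). Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. arXiv:1607.03360.

Mooij, J. M., & Kappen, H. J. (2008). Bounds on marginal probability distributions. *NIPS*.

Ogihara, M. (1995). Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24.

Ravikumar, P., & Lafferty, J. (2004). Variational Chernoff bounds for graphical models. *UAI*. arXiv:1207.4172.

Roberts, G. O., & Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2.

Wainwright, M. J. (2006). Estimating the "wrong" graphical model: Benefits in the computation-limited setting. *Journal of Machine Learning Research*, 7.
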